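# Regret Bounds for Online PCA from a Scalar Differential Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the loss bound of Warmuth and Kuzmin (2008) for randomized online Principal Component Analysis. The algorithm, the constants and the range of learning rates are unchanged. We run each update in continuous time. The total weight then drains at a rate equal to the current loss $q$, and this loss satisfies $q'\ge -q$. Capping is handled by comparing two signs. The proof needs no Golden–Thompson inequality, Bregman projections, eigenvalue rearrangement or duality. The same two lemmas give the bound for centered PCA, with a smaller additive term.

**Keywords:** principal component analysis, online learning, density matrix, capping, matrix exponential

## 1. Introduction

In online Principal Component Analysis (PCA), a learner commits to a $k$-dimensional subspace of $\mathbb R^n$ before seeing each instance, and pays the squared distance from the instance to that subspace. Warmuth and Kuzmin (2008) gave a randomized algorithm for this problem whose parameter is a density matrix with capped eigenvalues. Their main result (their Theorem 6) compares its expected loss with the loss of any fixed mixture of subspaces. Their Theorem 8 and Corollary 9 extend the comparison to an algorithm that also learns a center.

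The original proof rests on two bodies of theory. The exponential update is analyzed with the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ (Golden, 1965; Thompson, 1965), as in Tsuda et al. (2005) and Warmuth and Kuzmin (2006). Capping is shown to be a Bregman projection, and is then analyzed with the Generalized Pythagorean Theorem. Hazan et al. (2012) use the same two tools, and Golden–Thompson remains the usual step in recent analyses of the update (Gong et al., 2025; Sakaue, 2026).

Neither tool is needed. Let the learning rate $s$ grow from $0$ to $\eta$, and do not normalize. We show that the loss of the moving matrix decays no faster than $e^{-s}$. The weight removed is the integral of this loss, which explains the constant $\int_0^\eta e^{-s}ds=1-e^{-\eta}$ in the theorem. Only the spectral theorem, one-variable calculus and scalar inequalities are used, and no cited result is assumed.

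The closest earlier approach analyzes the matrix exponential through second derivatives. The estimate we use for the second derivative is known (Nesterov, 2007; Carmon et al., 2019, Lemma 2), and we reprove it in one line. Carmon et al. obtain regret bounds from such estimates, without capping and with other constants. Our contribution is the observation that, for the unnormalized trace, the estimate integrates to the exact constant of Warmuth and Kuzmin, together with the resulting direct proofs of their theorems.

Section 2 describes the algorithm, and Section 3 analyzes the exponential update. Section 4 proves the main theorem and compares the proof with its alternatives. Centered PCA is treated in Section 5.

## 2. Setup of Online PCA

Fix $1\le k<n$ and put $d=n-k$. Let $\mathcal B$ be the set of *capped density matrices*, that is, real symmetric $n\times n$ matrices $U$ with $0\preceq U\preceq I/d$ and $\operatorname{tr}U=1$. For $U\succeq0$ and $V\succ0$, the quantum relative entropy is $\Delta(U,V)=\operatorname{tr}(U(\log U-\log V))$, where $0\log0=0$.

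If $U$ and $V$ have orthonormal eigenvectors $a_i,b_j$ with eigenvalues $u_i,v_j$, then the scalar inequality $u\log(u/v)\ge u-v$ gives Klein's inequality:

$$\Delta(U,V)=\sum_{i,j}(a_i\cdot b_j)^2\,u_i\log\frac{u_i}{v_j}\;\ge\;\sum_{i,j}(a_i\cdot b_j)^2(u_i-v_j)=\operatorname{tr}U-\operatorname{tr}V.\tag{1}$$

For $V\succ0$, the matrix $\operatorname{cap}(V)\in\mathcal B$ has the eigenvectors of $V$ and the eigenvalues

$$w_i=\min(1/d,\;c\,v_i),\qquad\text{where } c>0 \text{ is chosen so that }\sum_i w_i=1.\tag{2}$$

There is exactly one such $c$, because the sum increases continuously and strictly from $0$ until it reaches $n/d>1$. Formula (2) is the closed form of the normalization and capping steps of Warmuth and Kuzmin.[^1]

> **Algorithm 1** Uncentered online PCA (Warmuth and Kuzmin, 2008, Algorithm 5)
>
> **input:** $\eta>0$ and $W_0\in\mathcal B$, nonsingular so that $\log W_0$ is defined
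>
> **for** $t=1,\dots,T$:
> 1. Draw a rank $k$ projection matrix $P_{t-1}$ with $\mathbb E[I-P_{t-1}]=d\,W_{t-1}$.
> 2. Receive $x_t$ and pay $\|x_t-P_{t-1}x_t\|^2$.
> 3. With $S_t=x_tx_t^\top$, set $V_t=\exp(\log W_{t-1}-\eta S_t)$ and $W_t=\operatorname{cap}(V_t)$.

The loss in trial $t$ is $\operatorname{tr}((I-P_{t-1})S_t)$, so its expectation is $d\operatorname{tr}(W_{t-1}S_t)$. Neither this expectation nor the sequence $W_t$ depends on how step 1 is implemented.[^2]

[^1]: Sort $v_1\ge\dots\ge v_n$ and put $r_i=\sum_{l>i}v_l$. For $i=0,1,\dots$, their Algorithm 4 sets the first $i$ entries to $1/d$ and multiplies the others by $c_i=(d-i)/(d\,r_i)$. It stops as soon as $c_iv_{i+1}\le1/d$, which holds at $i=d-1$ at the latest. If it stops at $i\ge1$, the previous test failed, so $(d-i+1)v_i>v_i+r_i$. This says that $c_iv_i>1/d$. Hence the output is (2) with $c=c_i$.

[^2]: Warmuth and Kuzmin use a greedy decomposition. Systematic sampling (Madow, 1949) also works. Tile $[0,d)$ with half-open intervals of lengths $d\,w_i\le1$, where the $w_i$ are the eigenvalues of $W_{t-1}$. For $\theta$ uniform in $[0,1)$, the points $\theta,\theta+1,\dots,\theta+d-1$ select $d$ distinct intervals, and interval $i$ is selected with probability $d\,w_i$. Let $I-P_{t-1}$ project onto the corresponding eigenvectors.

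## 3. The Hedge Update in Continuous Time

The idea is easiest to see in the expert setting of Freund and Schapire (1997). Given weights $w_i$ and losses $\ell_i\in[0,1]$, put $v_i(s)=w_ie^{-s\ell_i}$ and $q(s)=\sum_iv_i(s)\ell_i$. The total weight $\sum_i v_i$ has derivative $-q$, and $-q'=\sum_iv_i\ell_i^2\le q$. Lifting this calculation to matrices takes one use of the weighted arithmetic–geometric mean inequality.

**Lemma 1** *If $W\succ0$, $0\preceq S\preceq I$ and $\eta>0$, then*

$$\operatorname{tr}W-\operatorname{tr}\exp(\log W-\eta S)\;\ge\;(1-e^{-\eta})\operatorname{tr}(WS).$$

**Proof** Put $V(s)=\exp(\log W-sS)$ and $q(s)=\operatorname{tr}(V(s)S)$. Integrating the derivative of $u\mapsto e^{uA}e^{(1-u)B}$ gives Duhamel's formula $e^A-e^B=\int_0^1e^{uA}(A-B)e^{(1-u)B}du$. Applied to the difference quotients of $V$, it yields

$$V'=-\int_0^1V^uSV^{1-u}\,du.$$

In particular, $(\operatorname{tr}V)'=-q$. Now fix $s$ and write $S$ in an orthonormal eigenbasis of $V(s)$, whose eigenvalues we call $v_i$. Then

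$$-q'=\int_0^1\sum_{i,j}v_i^uv_j^{1-u}S_{ij}^2\,du\;\le\;\int_0^1\sum_{i,j}\bigl(uv_i+(1-u)v_j\bigr)S_{ij}^2\,du=\operatorname{tr}(VS^2)\;\le\;q,\tag{3}$$

since $S^2\preceq S$. Thus $e^sq(s)$ is nondecreasing, and

$$\operatorname{tr}V(0)-\operatorname{tr}V(\eta)=\int_0^\eta q(s)\,ds\;\ge\;q(0)\int_0^\eta e^{-s}\,ds=(1-e^{-\eta})\operatorname{tr}(WS).\qquad\blacksquare$$

## 4. Uncentered Online PCA

Capping keeps the eigenvectors fixed, so only the diagonal of the comparator matters in its analysis.

**Lemma 2** *If $V\succ0$, $W=\operatorname{cap}(V)$ and $U\in\mathcal B$, then $\operatorname{tr}(U(\log W-\log V))\ge\Delta(W,V)$.*

**Proof** Write $U$ in the eigenbasis used in (2). For every $i$,

$$(U_{ii}-w_i)\log\frac{w_i}{c\,v_i}\ge0.$$

Indeed, either $w_i=cv_i$ and the second factor vanishes, or $w_i=1/d<cv_i$ and both factors are nonpositive. Sum over $i$. The terms containing $\log c$ cancel because $\operatorname{tr}U=\operatorname{tr}W$. ■

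We can now prove Theorem 6 of Warmuth and Kuzmin (2008), including its extension to instance matrices of arbitrary rank.

**Theorem 3** *Let $\|x_t\|\le1$ for all $t$, or more generally let the $S_t$ be any symmetric matrices with $0\preceq S_t\preceq I$. For every $\eta>0$ and $U\in\mathcal B$, the total expected loss of Algorithm 1 satisfies*

$$d\sum_{t=1}^T\operatorname{tr}(W_{t-1}S_t)\;\le\;\frac{\eta\,d\sum_{t=1}^T\operatorname{tr}(US_t)+d\,\bigl(\Delta(U,W_0)-\Delta(U,W_T)\bigr)}{1-e^{-\eta}}.\tag{4}$$

**Proof** By the definition of $V_t$, Lemma 2, inequality (1) and Lemma 1, in this order,

$$\begin{aligned}\Delta(U,W_{t-1})-\Delta(U,W_t)+\eta\operatorname{tr}(US_t)&=\operatorname{tr}\bigl(U(\log W_t-\log V_t)\bigr)\\&\ge\Delta(W_t,V_t)\;\ge\;1-\operatorname{tr}V_t\;\ge\;(1-e^{-\eta})\operatorname{tr}(W_{t-1}S_t).\end{aligned}\tag{5}$$

Add these inequalities for $t=1,\dots,T$ and multiply by $d/(1-e^{-\eta})$. ■

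The regret bound follows from the tuning of Freund and Schapire (1997). Take $W_0=I/n$ and $U=(I-P)/d$, where $P$ is the best rank $k$ projection. Then $d\,\Delta(U,W_0)=D$, where $D=d\log(n/d)$, and $\Delta(U,W_T)\ge0$ by (1). Suppose the loss $L^*$ of $P$ is at most $L$, where $L>0$. Put $b=\sqrt{2D/L}$ and $\eta=\log(1+b)$. Since $\eta\le\sinh\eta=(1-e^{-\eta})(1+b/2)$, the right side of (4) is at most $(1+b/2)L^*+(1+1/b)D$. Therefore

$$(\text{expected loss of the algorithm})-(\text{loss of the best subspace})\;\le\;\sqrt{2LD}+D.\tag{6}$$

Here $D=d\log(1+k/d)\le k$. Also $D\le k\log(n/k)$ when $k\le n/2$, because $(1-z)\log(1-z)-z\log z$ is concave on $[0,\frac12]$ and vanishes at both ends.

### 4.1 Alternate Proofs for Uncentered Online PCA

The original proof of Theorem 3 is brief on the page because it invokes earlier results. The table lists those results and what replaces them.

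| Step | Warmuth and Kuzmin (2008) | This paper |
|---|---|---|
| Exponential update | An inequality from their 2006 paper, which rests on Golden–Thompson and a linear bound on $e^{-\eta S}$ | $q'\ge-q$ (Lemma 1) |
| Capping a vector is an entropy projection | Herbster and Warmuth (2001) | Only the closed form (2) is used |
| Capping a matrix is an entropy projection | Their Theorem 5, through a trace rearrangement inequality and Birkhoff's theorem | Not needed |
| Capping does no harm | Generalized Pythagorean Theorem | A comparison of signs (Lemma 2) |
| Centered case | Lagrangian dual with a matrix multiplier, and strong duality | Lemmas 1 and 2 again |

The statements of the two lemmas are not new. Lemma 2 is the optimality condition of the entropy projection, but checking it directly makes it unnecessary to know that capping optimizes anything.

Lemma 1 is the usual consequence of Golden–Thompson. The standard proof of that inequality needs the Lie product formula and an inductive trace inequality for long products of noncommuting matrices. One could also derive Lemma 1 from the monotonicity of quantum relative entropy. The elementary proof of monotonicity by Ruskai (2006) needs an integral representation in terms of left and right multiplication operators, followed by an operator Schwarz inequality. Both routes establish much more than is required. In (3), the whole cost of noncommutativity is the inequality $v_i^uv_j^{1-u}\le uv_i+(1-u)v_j$.

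Smoothness arguments such as that of Carmon et al. (2019) work with the logarithm of the trace. Their bound relative to the comparator's gain, proved for a sketched version of the uncapped update, assumes $\eta\le1/6$ and has a different constant. Working with the trace itself gives a linear differential inequality that integrates exactly for every $\eta$. In fact, Lemma 1 is an equality whenever $S$ is a projection that commutes with $W$.

## 5. Centered Online PCA

The centered algorithm maintains a running mean, in which the initial center has weight $a\ge0$ (written $\widetilde\eta^{-1}$ by Warmuth and Kuzmin). It also recomputes its density matrix from $W_0$ in every trial.

> **Algorithm 2** Centered online PCA (Warmuth and Kuzmin, 2008, Algorithm 6)
>
> **input:** $\eta>0$, $a\ge0$, $m_0\in\mathbb R^n$, a nonsingular $W_0\in\mathcal B$, and $C_0=0$
>
> **for** $t=1,\dots,T$:
> 1. Draw $P_{t-1}$ as in Algorithm 1.
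> 2. Receive $x_t$, put $y_t=x_t-m_{t-1}$, and pay $\|y_t-P_{t-1}y_t\|^2$.
> 3. Set $m_t=m_{t-1}+\frac{1}{a+t}y_t$ and $S_t=\bigl(1-\frac1{a+t}\bigr)y_ty_t^\top$.
> 4. Set $C_t=C_{t-1}+S_t$, $\;Y_t=\exp(\log W_0-\eta C_t)$ and $W_t=\operatorname{cap}(Y_t)$.

Step 4 generally produces different matrices from the update of Algorithm 1, but it obeys the same bound.

**Lemma 4** *If $0\preceq S_t\preceq I$ for all $t$, then the matrices $W_t$ of Algorithm 2 satisfy (4) for every $U\in\mathcal B$.*

**Proof** We use the potential of Warmuth and Kuzmin and bound its increase in the primal, as is customary for Follow the Regularized Leader (see Orabona, 2019). Put $Y_0=W_0$, so that $W_0=\operatorname{cap}(Y_0)$. As before, let $V_t=\exp(\log W_{t-1}-\eta S_t)$. Then

$$\begin{aligned}\Delta(W_t,Y_t)&=\operatorname{tr}\bigl(W_t(\log W_{t-1}-\log Y_{t-1})\bigr)+\Delta(W_t,V_t)\\&\ge\Delta(W_{t-1},Y_{t-1})+(1-e^{-\eta})\operatorname{tr}(W_{t-1}S_t).\end{aligned}$$

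The first term was bounded by Lemma 2 with comparator $W_t$, and the second by (1) and Lemma 1. Sum over $t$, starting from $\Delta(W_0,Y_0)=0$. One more use of Lemma 2 finishes the proof:

$$\Delta(W_T,Y_T)\le\operatorname{tr}\bigl(U(\log W_T-\log Y_T)\bigr)=\eta\operatorname{tr}(UC_T)+\Delta(U,W_0)-\Delta(U,W_T).\qquad\blacksquare$$

**Theorem 5** *Assume one of the following, and define $H$ accordingly.*

*(i) $\|x_t-m_0\|\le\frac12$ for all $t$. Put $H=1+\log\bigl(1+\frac{T-1}{a+1}\bigr)$.*

*(ii) $a=0$, $m_0=0$, and $\|x_s-x_t\|\le1$ and $\|x_t\|\le R$ for all $s,t$. Put $H=R^2+\log T$.*

*Then for every $U\in\mathcal B$ and $m\in\mathbb R^n$, with $Q(x)=(x-m)^\top U(x-m)$, Algorithm 2 satisfies*

$$\sum_{t=1}^Ty_t^\top W_{t-1}y_t\;\le\;\frac{\eta\sum_{t=1}^TQ(x_t)+\eta\,a\,Q(m_0)+\Delta(U,W_0)}{1-e^{-\eta}}+\frac Hd.$$

**Proof** In case (i), $m_{t-1}$ is a convex combination of $m_0,x_1,\dots,x_{t-1}$, so $\|y_t\|\le1$ for all $t$. In case (ii), $S_1=0$ and $\|y_1\|\le R$. For $t\ge2$ the center $m_{t-1}$ is then the mean of the earlier instances, so $\|y_t\|\le1$. In both cases $0\preceq S_t\preceq I$, and Lemma 4 applies.

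Since $W_{t-1}\preceq I/d$ and $\sum_{t=2}^T\frac1{a+t}\le\log\frac{a+T}{a+1}$, we have

$$\sum_ty_t^\top W_{t-1}y_t-\sum_t\operatorname{tr}(W_{t-1}S_t)\;\le\;\frac1d\sum_t\frac{\|y_t\|^2}{a+t}\;\le\;\frac Hd.$$

For the comparator, substitute $x_t=m_{t-1}+y_t$ and $m_t=m_{t-1}+y_t/(a+t)$ and expand the squares to get

$$\operatorname{tr}(US_t)=Q(x_t)+(a+t-1)Q(m_{t-1})-(a+t)Q(m_t).$$

This telescopes, and $Q\ge0$ gives $\sum_t\operatorname{tr}(US_t)\le\sum_tQ(x_t)+aQ(m_0)$. Insert both estimates into (4), divided by $d$, and use $\Delta(U,W_T)\ge0$. ■

Cases (i) and (ii) are Theorem 8 and Corollary 9 of Warmuth and Kuzmin (2008), with $H/d$ in place of their $H$. The expected compression loss is $d$ times the left side. In case (ii), the tuning used for (6) therefore bounds the regret against the best centered subspace by $\sqrt{2LD}+D+R^2+\log T$, where $L$ bounds the loss of that subspace.

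## 6. Conclusions

The loss bounds for uncentered and centered online PCA follow from two elementary facts. Along the exponential update, the loss decays no faster than $e^{-s}$. In a capped direction, the algorithm has at least as much weight as any comparator. Both are checked in an eigenbasis, where they reduce to scalar inequalities.

Inequality (3) also shows why the matrix bound is no worse than the bound for experts. An off-diagonal entry of the instance matrix is weighted by a geometric mean of two eigenvalues, and the calculation for experts already pays for their arithmetic mean.
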